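# Catching Up without Independence: *Oracle inequalities for the switch distribution on dependent data*

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Erven, Grünwald and De Rooij proved that, on i.i.d. data, the switch distribution matches the cumulative Kullback-Leibler risk of a model selection oracle up to a factor that tends to one. They left the case of dependent data open. We give two extensions of their theorem, neither of which restricts the estimators that are combined. For sources with exponentially fading memory, factor one holds against every oracle that ignores the last $G_n$ outcomes, provided $G_n/\log n\to\infty$. For arbitrary stationary sources, with no mixing or ergodicity assumption, we bound the excess risk over the best model at each sample size. This bound is nonasymptotic and involves the dependence only through the excess entropy. Lower bounds, valid for all estimators, show that both the logarithmic delay and the excess entropy threshold are sharp. The original theorem follows as a special case under a weaker growth condition, and consistency is retained.

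## 1 Introduction

Suppose that one estimator has been attached to each of countably many models, and that outcomes must be predicted one at a time. The estimator with the smallest risk usually changes as the sample grows. Van Erven et al. [2012] observed that Bayesian model averaging is slow to follow such changes, and introduced the *switch distribution* as a remedy. We refer to their paper as EGR, with the numbering of the manuscript of July 7, 2011.

Their main result, Theorem 2, compares the switch distribution to an oracle that knows the true distribution and picks one of polynomially many estimators at each sample size. If the data are i.i.d. and the oracle's worst-case cumulative risk grows faster than $(\log n)^{2+\alpha}$ for some $\alpha>0$, then the switch distribution attains that risk up to a factor $1+o(1)$. Independence is essential to the proof. The theorem therefore does not cover the Markov chains that motivate the method, and EGR (Section 8.4) pose the extension to dependent data as an open problem.

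We give such an extension and determine its limits. The table lists the cases in which factor one holds for polynomially many models. Here $R$ is the oracle's cumulative risk, and $\mathcal E$ is the excess entropy, which is at most the mutual information between the sample and its past.

| Source | Oracle | Growth condition |
|---|---|---|
| i.i.d. (EGR) | arbitrary | $R\gg(\log n)^{2+\alpha}$ |
| i.i.d. (Theorem 1) | arbitrary | $R\gg\log^2 n$ |
| fading memory (Theorem 2) | ignores the last $G_n\gg\log n$ outcomes | $R\gg\log^2 n$ |
| stationary (Theorem 1) | ignores the data | $R\gg\log^2 n+\sqrt{\mathcal E}\log n$ |

For no estimator can $\gg$ be relaxed to "at least of the order of" in the last row (Theorem 4) or in the condition on $G_n$ (Theorem 5).

### 1.1 Main Application: the AIC-BIC Dilemma for Time Series

The dilemma is the apparent need to choose between efficient prediction and consistent model selection. Our modification leaves the consistency theorem of EGR intact, so their resolution of the dilemma for cumulative risk extends to time series. The risk bounds cover chains of infinite order, hidden Markov processes, Gaussian processes with long memory, and the class of all stationary renewal processes, which has no uniform mixing rate. Risk always refers to predicting the same realization from which the estimators learn.

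### 1.2 Main Idea: Sliding and Splicing

An oracle may change its choice at every step, whereas the switch distribution can afford only a few switches. It must therefore reuse, at a later time $t$, the choice that the oracle made at time $s$. For this we delete $t-s$ outcomes from the history, in such a way that the remaining ones, followed by $X_t$, are distributed like $X_1,\dots,X_s$. The chosen estimator then faces the same problem at time $t$ as it did at time $s$.

EGR delete the most recent outcomes, which they call *freezing*. Under dependence these are the outcomes one can least afford to lose. For a stationary source we may delete the oldest ones instead, so that the estimator sees a *sliding* window. This discards the data on which the oracle based its choice. To keep both those data and the recent past, we delete a stretch from the middle, between two points at which the process looks alike. We call this *splicing*.

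### 1.3 Overview

Section 2 defines the switch distribution and the new strategies, and Section 3 introduces risk, oracles and memory. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats consistency, and Section 7 discusses earlier work and open questions. Proofs are in the appendices.

## 2 The Switch Distribution

### 2.1 Preliminaries

We write $x_a^b=x_a,\dots,x_b$ and $x^b=x_1^b$. Logarithms are binary. A *prediction strategy*, or estimator, $p$ measurably assigns a density $p(\cdot\mid x^{t-1})$ on the sample space $\mathcal X$ to every history $x^{t-1}$. Multiplying these gives a joint density $p(x^n)$. The *source* $p^*$ that generates the data is of the same form. Throughout, $\{p_k\mid k\in\mathcal L\}$ is an arbitrary countable set of strategies, typically one per model.

### 2.2 Definition

We use the definition of EGR. A parameter $\sigma=((t_1,k_1),\dots,(t_m,k_m))$ with $1=t_1<\dots<t_m$ describes the strategy $q_\sigma$ that follows $p_{k_j}$ from time $t_j$ until the next switch. The switch distribution is

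$$p_{\rm sw}(x^n)=\sum_\sigma\pi(\sigma)q_\sigma(x^n),\qquad \pi(\sigma)=\mu(m)\,\lambda_{t_m}(k_m)\prod_{j<m}\kappa_{t_j}(k_j)\frac{\tau(t_{j+1})}{\sum_{t>t_j}\tau(t)}.\tag{1}$$

Here $\mu,\tau,\lambda_t,\kappa_t$ are probability mass functions. The final strategy is drawn from $\mathcal L$ by $\lambda_t$. The earlier ones are drawn by $\kappa_t$ from an auxiliary set $\mathcal K$, which is the only ingredient that we change.

### 2.3 Replays

**Definition 1 (Replays).** A *replay of $p_k$ at index $s$* predicts at times $t\ge s$ with $p_k(\cdot\mid y^{s-1})$, where $y^{s-1}$ is extracted from $x^{t-1}$. Before time $s$ it follows $p_k$.

1. The *frozen* replay takes $y^{s-1}=x^{s-1}$.
2. The *sliding* replay takes $y^{s-1}=x_{t-s+1}^{t-1}$.
3. A *spliced* replay has positive integer parameters $b,w$ with $2bw<s$. It is used only when $\mathcal X$ is a finite set with the discrete metric, or $[0,1]^d$ with the maximum metric. Let $C_b$ be the open ball of radius $1/b$ around a fixed point of $\mathcal X$. Call position $u$ *marked* if $x_{u-b+1},\dots,x_u\in C_b$. Put
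$$v=t-s,\qquad u_j=s-1-2bw+jb\quad(j=1,\dots,w).$$
If $v\ge2bw$ and some $j$ has both $u_j$ and $u_j+v$ marked, take the first such $j$ and set $y^{s-1}=(x^{u_j},x_{u_j+v+1}^{t-1})$. Otherwise predict with the uniform density.

The set $\mathcal K$ consists of all replays of the $p_k$.

**Condition 1.** There are a constant $c>0$ and functions $L_s:\mathcal L\to[0,\infty]$ such that
$$-\log\mu(m)\le cm,\qquad-\log\tau(t)\le c\log t\quad(t\ge2),\qquad-\log\kappa_t(\xi)\le c\log(2t)+L_s(k),$$
where $\xi$ is any replay of $p_k$ at an index $s\le t$.

One may take $\mu(m)=2^{-m}$ and $\tau(t)=1/(t(t-1))$. Each $p_k$ has at most $(2t)^3$ replays with index up to $t$, so there are two natural choices of $\kappa_t$.

- *Polynomial lists.* Let $\mathcal L_1\subseteq\mathcal L_2\subseteq\dots\subseteq\mathcal L$ have polynomially growing size, and let $\kappa_t$ be uniform on the replays of $\mathcal L_t$ with index up to $t$. The condition holds with $L_s=0$ on $\mathcal L_s$ and $L_s=\infty$ elsewhere.
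- *Code lengths.* If $\sum_k2^{-L(k)}\le1$, let $\kappa_t$ weight these replays of $p_k$, for all $k$, in proportion to $2^{-L(k)}$. The condition holds with $L_s=L$.

Neither choice uses any knowledge of the source.

## 3 Risk Bounds: Preliminaries

### 3.1 Risk

The risk and cumulative risk of a strategy $p$ are
$$r(p^*,p,t)=E\,D\big(p^*(\cdot\mid X^{t-1})\,\|\,p(\cdot\mid X^{t-1})\big),\qquad R(p^*,p,n)=\sum_{t\le n}r(p^*,p,t)=E\log\frac{p^*(X^n)}{p(X^n)},$$
where $D$ is Kullback-Leibler divergence. For a class $\mathcal M^*$ of sources, let $R_{\rm m}(p,n)=\sup_{p^*\in\mathcal M^*}R(p^*,p,n)$ and $R_{\rm mm}(n)=\inf_pR_{\rm m}(p,n)$. We write $f\preceq g$ if, for each $\epsilon>0$, eventually $f(n)\le(1+\epsilon)g(n)$.

### 3.2 Oracles

**Definition 2 (Oracle, Delay).** An *oracle* measurably selects an index $\omega_t=\omega(p^*,x^{t-1})\in\mathcal L$, and its strategy $p_\omega$ predicts at time $t$ with $p_{\omega_t}(\cdot\mid x^{t-1})$. It has *delay* $(G_t)$ if $\omega_t$ does not depend on the last $G_t$ outcomes of $x^{t-1}$. It is *blind* if $\omega_t$ depends only on $p^*$ and $t$.

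These restrictions concern only the choice of model. The selected estimator always uses all the data. For polynomial lists, the best blind oracle has cumulative risk $\sum_{t\le n}\min_{k\in\mathcal L_t}r(p^*,p_k,t)$. Any particular data-driven criterion, such as AIC, can be entered in the lists as one more strategy.

### 3.3 Memory

For a stationary source, define
$$g_t=I(X_1;X_{t+1}\mid X_2^t),\qquad\mathcal E(p^*,n)=\sum_{t<n}t\,g_t,\qquad\mathcal E_{\rm m}(n)=\sup_{p^*\in\mathcal M^*}\mathcal E(p^*,n),$$
where $I$ is mutual information. The quantity $\mathcal E$ is a finite-sample form of the *excess entropy* [Crutchfield and Feldman, 2003]. It vanishes for i.i.d. sources. On a finite alphabet, $g_t=H(X_t\mid X^{t-1})-H(X_{t+1}\mid X^t)$, so that $\mathcal E(p^*,n)\le H(X^n)$. In general, the chain rule applied to the two-sided extension of the process gives
$$\mathcal E(p^*,n)=\sum_{s<n}I(X_s;X_{s-n+1}^0\mid X^{s-1})\le I(X^n;X_{-\infty}^0).\tag{2}$$

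Our second theorem replaces stationarity by the following condition.

**Condition 2 (Fading Memory).** The space $\mathcal X$ is as in Definition 1(3), and densities are relative to the uniform probability measure $\nu$. There are $K,\beta>0$ and $0<\rho<1$ such that, for all $x\in\mathcal X$ and all histories $h,h'$ of any lengths,
$$|\log p^*(x\mid h)|\le K,\qquad\Big|\log\frac{p^*(x\mid h)}{p^*(x\mid h')}\Big|\le K\sum_{j\ge1}\rho^j\Delta_j^\beta.$$
Here $\Delta_j$ is the distance between the $j$-th most recent outcomes of $h$ and $h'$, and $\Delta_j=1$ if either history is shorter than $j$.

This covers finite-alphabet chains of finite or infinite order whose transition probabilities are bounded away from zero and have exponentially decaying continuity rates. It also covers Markov chains on a cube with positive Hölder transition densities. The initial density must be bounded away from zero and infinity, but need not be stationary.

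## 4 Two Cumulative Risk Bounds

Fix $n$, let $N=\lfloor\log n\rfloor$, and divide time into *epochs* $T_i=\{t\le n:2^i\le t<2^{i+1}\}$ for $i=0,\dots,N$. Put
$$B_i=5c(i+1)+2^{-i}\sum_{t\in T_i}E\,L_t(\omega_t),\qquad\Lambda=\sum_{i=0}^NB_i.$$
Thus $\Lambda$ is the cost of describing one choice of the oracle per epoch. For an oracle that chooses from polynomial lists, $\Lambda=O(\log^2n)$.

### 4.1 Cumulative Risk Bound for Stationary Sources

**Theorem 1.** *Assume Condition 1. Suppose that either*

*(a) $p^*$ is stationary and $\omega$ is blind, or*

*(b) $p^*$ is exchangeable and $\omega$ is arbitrary.*

*Then, for every $n$,*
$$R(p^*,p_{\rm sw},n)\le R(p^*,p_\omega,n)+3\sum_{i=1}^N\sqrt{A_iB_i}+2\Lambda,\tag{3}$$
*where $A_i=\sum_{t\in T_{i-1}\cup T_i,\;t<n}\big(r(p^*,p_\omega,t)+t\,g_t\big)$. In particular,*
$$R(p^*,p_{\rm sw},n)\le R(p^*,p_\omega,n)+5\sqrt{\big(R(p^*,p_\omega,n)+\mathcal E(p^*,n)\big)\Lambda}+2\Lambda.\tag{4}$$
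*Case (a) needs Condition 1 only for sliding replays, and case (b) only for frozen replays.*

### 4.2 Cumulative Risk Bound for Sources with Fading Memory

**Theorem 2.** *Assume Condition 1, and let $G_t/\log t\to\infty$. For every $\epsilon>0$ there is a constant $C$ such that*
$$R(p^*,p_{\rm sw},n)\le(1+\epsilon)R(p^*,p_\omega,n)+C\Lambda\tag{5}$$
*for every $n$, every source satisfying Condition 2 and every oracle with delay $(G_t)$. The constant depends only on $\epsilon,c,(G_t),\mathcal X,K,\beta$ and $\rho$.*

### 4.3 Convergence with Factor One

**Corollary 3.** *Let $\omega_t\in\mathcal L_t$ for polynomial lists, and assume Condition 1 with $L_s=0$ on $\mathcal L_s$. Put $\bar R(n)=\max\{R_{\rm m}(p_\omega,n),R_{\rm mm}(n)\}$ and suppose that $\log^2n=o(\bar R(n))$. Then*
$$R_{\rm m}(p_{\rm sw},n)\preceq R_{\rm m}(p_\omega,n)$$
*in each of the following cases.*

1. *The sources in $\mathcal M^*$ are i.i.d.*
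2. *They satisfy Condition 2 with common constants, and $\omega$ has a delay with $G_t/\log t\to\infty$.*
3. *They are stationary, $\omega$ is blind, and $\sqrt{\mathcal E_{\rm m}(n)}\,\log n=o(\bar R(n))$.*
4. *They are stationary, $\omega$ is blind, and for some $\gamma>0$ both $\mathcal E_{\rm m}(n)=O(n^\gamma)$ and $\sqrt{n^\gamma\log n}=o(\bar R(n))$.*

Case 1 uses only frozen replays. It therefore applies to the slow switch distribution of EGR itself, and gives their Theorem 2 with $\alpha=0$.

**Example 1.** If $\mathcal E_{\rm m}(n)=O(\log^2n)$, then case 3 demands no more growth than the i.i.d. case. This holds for the following stationary sources. The first two memory bounds appear in essentially this form in Han et al. [2024].

- *Hidden Markov processes* with $S$ states and arbitrary emission densities. The hidden state separates past from future, so $\mathcal E\le\log S$ by (2).
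- *Renewal processes.* The time of the first renewal, truncated at $n+1$, separates $X^n$ from the past, so $\mathcal E\le\log(n+1)$. For this class $R_{\rm mm}(n)=\Theta(\sqrt n)$ [Csiszár and Shields, 1996]. Factor one thus holds for every polynomial list of estimators and every blind oracle.
- *Gaussian fractionally integrated noise* with fixed parameter $|d|<1/2$. For a Gaussian source, $g_t=-\frac12\log(1-\phi_t^2)$, where $\phi_t$ is the partial autocorrelation. Here $\phi_t=d/(t-d)$ [Hosking, 1981], so $\mathcal E=O(\log n)$.

#### 4.3.1 Remarks

1. Theorems 1 and 2 do not limit the number of models. With code lengths $L$, we have $\Lambda\le2\sum_{t\le n}E\,L(\omega_t)/t+O(\log^2n)$. Hence, for every stationary source, (4) gives
$$R(p^*,p_{\rm sw},n)=O\Big(\sum_{t\le n}\inf_k\Big\{r(p^*,p_k,t)+\frac{L(k)}t\Big\}+\mathcal E(p^*,n)+\log^2n\Big).$$
This applies, for example, to selection among all subsets of lags. For i.i.d. data, risk bounds with the penalty $L(k)/t$ go back to Barron and Cover [1991] and Yang [2000].

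2. For polynomial lists, Theorem 1 also holds for a randomized switch distribution that keeps only $O(\log t)$ strategies per model at time $t$, with the risk averaged over the randomization (Appendix A.2). By comparison, EGR need order $t$ strategies per model for factor one, and the bound for their fast version loses a constant factor.

## 5 Two Lower Bounds

### 5.1 The Memory Term

**Theorem 4.** *Let $m_i\ge2$, for $i\ge i_0\ge1$, be powers of two with $\sum_{i\ge i_0}2i\,m_i^2\,2^{-i}\le1$. There are a class $\mathcal M^*$ of stationary ergodic sources on four letters, lists with $|\mathcal L_t|\le2t^2$, and blind oracles $\omega,\omega'$ choosing from these lists, such that:*

*(a) every source satisfies $\sum_{2^i\le t<2^{i+1}}t\,g_t\le5i\,m_i^2$ for $i\ge i_0$;*

*(b) $R_{\rm m}(p_\omega,n)\le1$ for all $n$, whereas $R_{\rm mm}(2^{M+1})\ge\sum_{i=i_0}^M2i\,m_i-1$ for all $M\ge i_0$;*

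*(c) $R_{\rm mm}(n)/R_{\rm m}(p_{\omega'},n)\to2$.*

By (a), the remainder in (3) for the oracle $\omega$ at $n=2^{M+1}$ is $O(\sum_{i\le M}i\,m_i)$. By (b), every estimator pays this much. So (3) is tight up to a constant for each of these memory profiles.

Part (c) shows that the thresholds in Corollary 3 are exact. Take $i_0$ large enough for the summability condition.

- If $m_i\asymp i^a$ with $a\ge0$, then $\mathcal E_{\rm m}(n)=O(\log^{2a+2}n)$ and $\bar R(n)$ is at least of order $\log^{a+2}n$.
- If $m_i\asymp\sqrt{2^{\gamma i}/i}$ with $0<\gamma<1$, then $\mathcal E_{\rm m}(n)=O(n^\gamma)$ and $\bar R(n)$ is at least of order $\sqrt{n^\gamma\log n}$.

These classes satisfy the hypotheses of cases 3 and 4, respectively, with $O$ in place of $o$. Yet no estimator attains a factor below two.

### 5.2 The Delay

**Theorem 5.** *Let $a\ge3$ and $0<\delta<1$. There are a class of binary sources satisfying Condition 2 with common constants, and lists with $|\mathcal L_t|=2t+1$, with the following property. For every sufficiently large $n$ there is a finite subclass on which some oracle with delay $G_t=\lceil a\log t\rceil$ has cumulative risk zero at time $n$, while every estimator has worst-case cumulative risk at least $n^{1-\delta}$.*

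So with a delay of order $\log t$, inequality (5) fails for every estimator, by an amount that is almost linear in $n$. In particular, the theorem of EGR cannot be extended to dependent data without some restriction on the oracle.

## 6 Consistency

Suppose that the $p_k$ are Bayesian strategies whose laws are pairwise mutually singular, also conditionally on almost every initial segment of the data. Suppose too that each $\lambda_t$ has full support on $\mathcal L$. Theorem 7 of EGR then states that, for each model $k$ and prior-almost every parameter in it, the posterior probability of predicting with $p_k$ tends to one almost surely.

In this form their theorem requires nothing of $\mathcal K$ and does not assume independence. Our risk bounds, in turn, require nothing of $\lambda_t$. One switch distribution therefore has this consistency property and also satisfies Theorems 1 and 2.

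## 7 Discussion

### 7.1 Earlier Approaches

The coding argument in Lemma 6 below, and the comparison of each block of time with the preceding one, are adapted from EGR. Van der Pas and Grünwald [2018] bound the instantaneous risk of the switch criterion, for two nested exponential families and i.i.d. data. Bounds for tracking the best expert [Herbster and Warmuth, 1998, Koolen and De Rooij, 2013] hold for all sequences. They grow with the number of switches of the comparator, however, and our oracles may switch at every step.

For dependent data, efficiency with factor one is known for particular estimators. The main example is autoregression [Shibata, 1980, Ing and Wei, 2005, Jirak and Köstenberger, 2024], where Ing [2007] and Ding et al. [2018] also combine the strengths of AIC and BIC. Lerasle [2011] obtains factor one for marginal density estimation under mixing. Other oracle inequalities concern context trees [Garivier and Lerasle, 2011] and weakly dependent series [Alquier and Wintenberger, 2012]. Unlike ours, these results concern a single sample size, and they rely on the form of the estimators.

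The closest precedent for sliding is Han et al. [2024]. They feed shifted windows to a universal code, and bound its instantaneous risk by its average redundancy plus a memory term that is essentially $\mathcal E/n$. Identity (7) below is the same use of stationarity. Their bound concerns one code. Ours competes with the best estimator at every sample size, and the memory enters (4) under a square root, which Theorem 4 shows to be the right order.

The analysis of splicing uses coupling, a standard tool for chains of infinite order [Bressaud et al., 1999]. Joining pieces of a series at matching states is familiar from the matched-block bootstrap [Carlstein et al., 1998]. We are not aware of an earlier use of it to compete with data-dependent oracles.

### 7.2 Future Work

Our results concern cumulative risk, and they use an augmented set $\mathcal K$. They do not settle the question of EGR about the basic switch distribution, which has $\mathcal K=\mathcal L$. It would also be useful to know how much delay is needed when memory fades only polynomially, and to have an efficient implementation of splicing.

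## A Cumulative Risk Proofs

Fix $p^*$, $\omega$ and $n$, and write $r_t=r(p^*,p_\omega,t)$. All log-likelihood ratios below have integrable negative parts, so their expectations may be added.

### A.1 Block Approximation Lemma

Partition each epoch into intervals, called *blocks*. To each block $J$ assign a nonempty set $J^-\subseteq\{1,\dots,\min J\}$, and to each $s\in J^-$ a kind of replay at index $s$. Let $r(s,t)$ be the risk at time $t\in J$ of that replay of $p_{\omega_s}$. The symbol $\operatorname{avg}$ denotes a uniform average.

**Lemma 6.** *If Condition 1 holds for the replays used, then*
$$R(p^*,p_{\rm sw},n)\le\sum_{i=0}^N\sum_{J\subseteq T_i}\operatorname*{avg}_{s\in J^-}\Big(\sum_{t\in J}r(s,t)+5c(i+1)+E\,L_s(\omega_s)\Big).$$

*Proof.* Choose $s_J\in J^-$ for each block. Given $x^n$, consider the parameters $\sigma$ that switch to the prescribed replay of $p_{\omega_{s_J}}$ at the start of each block $J$, and make one further, final switch at time $n+1$. They all assign the same density $q(x^n)$.

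We bound their total prior mass using (1). If there are $m$ blocks, the factor $\mu(m+1)$ costs at most $c(m+1)$ bits, hence at most $2c$ per block. A block in $T_i$ costs at most $c(i+1)$ bits for the next switch time and $c(i+2)+L_{s_J}(\omega_{s_J})$ bits for its strategy. The factor $\lambda_{n+1}$ sums to one. Therefore
$$-\log p_{\rm sw}(x^n)\le-\log q(x^n)+\sum_i\sum_{J\subseteq T_i}\big(5c(i+1)+L_{s_J}(\omega_{s_J})\big).$$
Add $\log p^*(x^n)$, take expectations, and average over the $s_J$. □

We call the terms $5c(i+1)+E\,L_s(\omega_s)$ the *coding cost*. Two partitions of an epoch will be used.

The *trivial partition* consists of singletons, with $J^-=J$ and frozen or sliding replays. Its risk terms sum to $\sum_{t\in T_i}r_t$, and its coding cost is at most $2^iB_i$.

The *$m$-partition* is defined for $i\ge1$ and a power of two $m\le2^i$. It cuts $T_i$ into blocks of length $2^i/m$, of which the last may be shorter. For the first block $J^-=T_{i-1}$, and for the others $J^-$ is the preceding block. Since $|T_{i-1}|=2^{i-1}$, all nonnegative numbers $\ell_s$ satisfy
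$$\sum_{J\subseteq T_i}|J|\operatorname*{avg}_{s\in J^-}\ell_s\le\frac2m\sum_{s\in T_{i-1}}\ell_s+\sum_{s\in T_i}\ell_s.\tag{6}$$
There are at most $m$ blocks. The $L$-terms contribute at most $B_{i-1}$ for the first block and $m2^{-i}\sum_{s\in T_i}E\,L_s(\omega_s)$ for the others together. The coding cost is therefore at most $mB_i+B_{i-1}$.

### A.2 Proof of Theorem 1

We may assume that the right side of (3) is finite. Use sliding replays in case (a) and frozen replays in case (b). We claim that, for $s\le t$,
$$r(s,t)=r_s+\sum_{j=s}^{t-1}g_j.\tag{7}$$

In case (a), let $f_j$ be the true conditional density of $X_t$ given the $j$ most recent outcomes, evaluated at $X_t$. Then
$$\log\frac{f_{t-1}}{p_{\omega_s}(X_t\mid X_{t-s+1}^{t-1})}=\sum_{j=s}^{t-1}\log\frac{f_j}{f_{j-1}}+\log\frac{f_{s-1}}{p_{\omega_s}(X_t\mid X_{t-s+1}^{t-1})}.$$
By stationarity the $j$-th summand has expectation $g_j$. The last term has expectation $r_s$, because $\omega_s$ is not random.

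In case (b), condition instead on the first $j$ outcomes, and use the frozen prediction $p_{\omega_s}(X_t\mid X^{s-1})$. By exchangeability the $j$-th summand has expectation $I(X_t;X_j\mid X^{j-1})=g_j$. The last term has expectation $r_s$, because $(X^{s-1},X_t)$ has the law of $X^s$ and $\omega_s$ is a function of $X^{s-1}$. This proves (7).

Fix $i\ge1$, and put $e_s=\sum_{j=s}^{\max T_i-1}g_j$ and $\ell_s=r_s+e_s$. Then $r(s,t)=\ell_s-e_t$ for $t\in T_i$, and
$$\sum_{s\in T_{i-1}}\ell_s\le\sum_{s\in T_{i-1}}r_s+2^{i-1}\sum_{j=2^{i-1}}^{\max T_i-1}g_j\le A_i.$$
By (6), the $m$-partition of $T_i$ contributes at most
$$\sum_{t\in T_i}r_t+\frac{2A_i}m+mB_i+B_{i-1}\tag{8}$$
to Lemma 6. For powers of two $m>2^i$, the trivial partition also satisfies (8).

Let $y=\sqrt{A_i/B_i}$. If $y\le1$, take $m=1$. Otherwise take the power of two with $y\le m<2y$, and use $2/z+z\le3$ for $1\le z\le2$. In both cases $2A_i/m+mB_i\le3\sqrt{A_iB_i}+B_i$. Summing (8) over $i$, with the trivial partition for $T_0$, gives (3). Since $\sum_iA_i\le2\big(R(p^*,p_\omega,n)+\mathcal E(p^*,n)\big)$, the Cauchy-Schwarz inequality gives (4). □

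**The randomized version.** Draw $U$ uniformly from $(0,1)$, independently of the data, and let $s_J$ be the $\lceil U|J^-|\rceil$-th element of $J^-$. For each $k$ and each power of two $m$, define one strategy. On every block $J$ of an $m$-partition it replays $p_k$ at index $s_J$, and in the remaining epochs it follows $p_k$. Let $\kappa_t$ be uniform over these strategies with $k\in\mathcal L_t$ and $m\le2t$. Each $s_J$ is uniform on $J^-$, so the proof above applies to the risk averaged over $U$.

### A.3 Splicing Lemma

Assume Condition 2, and define
$$\Psi=\frac K{(1-\rho)^2},\qquad\psi_b=\Psi\big((2/b)^\beta+\rho^b\big),\qquad\nu_b=\big(2^{-K}\nu(C_b)\big)^b.$$
Given any history, the next $b$ outcomes all lie in $C_b$ with probability at least $\nu_b>0$. Summing Condition 2 along a common continuation $z$ of two histories gives
$$\Big|\log\frac{p^*(z\mid h)}{p^*(z\mid h')}\Big|\le\frac K{1-\rho}\sum_{j\ge1}\rho^j\Delta_j^\beta\le\begin{cases}\Psi&\text{always,}\\ \psi_b&\text{if }h,h'\text{ both end in a marked position.}\end{cases}\tag{9}$$

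**Lemma 7.** *Consider the spliced replay with parameters $b,w$ at index $s$, and let $t-s\ge2bw$ and $G_s\ge2bw$. Put*
$$\eta=(1-\nu_b^2)^w,\qquad\zeta=\frac{K\rho^{bw}}{1-\rho},\qquad\chi=2^{\psi_b}+2^\Psi\eta.$$
*If $\zeta\le1$, then $r(s,t)\le2^{\zeta+\psi_b}\chi\,r_s+3\zeta+K\eta$.*

*Proof.* Let $\mathcal S$ be the event that a splice is made, and on $\mathcal S$ let $Y^{s-1}$ be the spliced history. Since $v=t-s\ge2bw$, the outcomes that decide whether the positions $u_j+v$ are marked all come after time $s-1=u_w+bw$.

*Step 1: a splice is likely.* Let $W$ count the marked positions among $u_1,\dots,u_w$. By successive conditioning, $P(\mathcal S^c\mid X^{s-1})\le(1-\nu_b)^W$. Each $u_j$ is marked with conditional probability at least $\nu_b$, so a second round of conditioning gives
$$P(\mathcal S^c)\le E(1-\nu_b)^W\le\eta.$$

*Step 2: the two search regions are almost independent.* We show that
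$$P(F\mid h)\le\chi P(F)\tag{10}$$
for every history $h$ of length at most $u_w$ and every event $F$ determined by the outcomes after time $s-1$.

First let $h,h'$ both have length $u_w$. Continue them independently according to $p^*$, $b$ outcomes at a time. Stop as soon as the two new groups both lie in $C_b$, or else after $w$ groups. Call the results $\tilde h,\tilde h'$. By optional stopping, $E\,P(F\mid\tilde h)=P(F\mid h)$, and likewise for $h'$.

Except on an event of probability at most $\eta$, both results end in a marked position, and then (9) gives $P(F\mid\tilde h)\le2^{\psi_b}P(F\mid\tilde h')$. In every case, (9) gives $P(F\mid\tilde h)\le2^\Psi P(F\mid h'')$ for all $h''$ of the same length as $\tilde h$. Averaging over the extensions $h''$ of $h'$ yields $P(F\mid\tilde h)\le2^\Psi P(F\mid h')$. Together these bounds show that $P(F\mid h)\le\chi P(F\mid h')$. Averaging over $h'$, and over the extensions of a shorter $h$, proves (10).

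*Step 3: the spliced history has almost the right law.* Fix $y=y^{s-1}$. Let $F_j(y)$ be the event that $j$ is the first index for which $u_j$ is marked in $y$ and $u_j+v$ is marked in $X$. For fixed $y$ these events are disjoint and are determined by the outcomes after time $s-1$. Moreover, $F_j(y)$ involves only $y^{u_j}$ and $X^{u_j+v}$. When $X^{u_j}=y^{u_j}$, it is the event that the splice is made at $j$. The subprobability density of $Y^{s-1}$ on $\mathcal S$ is therefore
$$\sum_{j=1}^wp^*(y^{u_j})\,E\Big[1_{F_j(y)}\,p^*\big(y_{u_j+1}^{s-1}\mid X^{u_j+v}\big)\,\Big|\,X^{u_j}=y^{u_j}\Big].$$
On $F_j(y)$, both $X^{u_j+v}$ and $y^{u_j}$ end in a marked position. By (9), (10) and disjointness, the density is at most
$$2^{\psi_b}p^*(y)\sum_jP\big(F_j(y)\mid y^{u_j}\big)\le2^{\psi_b}\chi\,p^*(y).\tag{11}$$

*Step 4: the risk.* On $\mathcal S$, the histories $Y^{s-1}$ and $X^{s-1}$ agree in their first $s-1-2bw$ outcomes. Hence $\omega(p^*,Y^{s-1})=\omega_s$. Put
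$$f=p^*(\cdot\mid X^{t-1}),\qquad f'=p^*(\cdot\mid Y^{s-1}),\qquad\hat f=p_\omega(\cdot\mid Y^{s-1}),$$
so that $\hat f$ is the prediction of the replay. The histories $X^{t-1}$ and $Y^{s-1}$ agree in their last $bw$ outcomes, so $|\log(f/f')|\le\zeta$. Splitting $\log(f'/\hat f)$ into its positive and negative parts gives
$$D(f\|\hat f)=D(f\|f')+\int f\log\frac{f'}{\hat f}\,d\nu\le\zeta+2^\zeta D(f'\|\hat f)+(2^\zeta-2^{-\zeta})\int f'\log^+\frac{\hat f}{f'}\,d\nu.$$
The last integral is at most one because $\log^+z\le z$, and $2^\zeta-2^{-\zeta}\le2\zeta$. Thus $D(f\|\hat f)\le2^\zeta D(f'\|\hat f)+3\zeta$.

Now $D(f'\|\hat f)$ is a nonnegative function of $Y^{s-1}$ whose integral against $p^*$ is $r_s$. By (11), its expectation over $\mathcal S$ is at most $2^{\psi_b}\chi r_s$. On $\mathcal S^c$ the uniform prediction has divergence at most $K$, and Step 1 completes the proof. □

### A.4 Proof of Theorem 2

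Choose $b$ with $2^{2\psi_b}<1+\epsilon$. At index $s$, use the spliced replay with parameters $b$ and $w_s=\lceil C_0\log s\rceil$. Both $\eta$ and $\zeta$ decay exponentially in $w$, and $G_s/\log s\to\infty$. For large enough $C_0$ there is therefore an $s_0$ such that, for all $s\ge s_0$,
$$2^{\zeta+\psi_b}\chi\le1+\epsilon,\qquad3\zeta+K\eta\le1/s,\qquad2bw_s\le\min\{G_s,s-1\}.$$
Put $\ell_s=(1+\epsilon)r_s+1/s$. When $t-s<2bw_s$ the replay is uniform and has risk at most $K$. With Lemma 7, this gives
$$r(s,t)\le\ell_s+K\,1\{t-s<2bw_s\}\qquad(t\ge s\ge s_0).$$

Fix a power of two $m\ge2/\epsilon$ and an integer $i_1$ with $2^{i_1-1}\ge\max\{s_0,m\}$. Apply Lemma 6 with the trivial partition for $i<i_1$ and the $m$-partition for $i\ge i_1$. There are three contributions.

- By (6), the risks in the early epochs and the terms $\ell_s$ together contribute at most $(1+\epsilon)\sum_{s\le n}\ell_s\le(1+\epsilon)^2R(p^*,p_\omega,n)+(1+\epsilon)(N+1)$.
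- The indicator terms contribute at most $2mKb\,w_{2^{i+1}}=O(i+1)=O(B_i)$ in epoch $i$.
- The total coding cost is at most $(2^{i_1}+m+1)\Lambda$.

As $N+1=O(\Lambda)$, the sum is at most $(1+\epsilon)^2R(p^*,p_\omega,n)+C\Lambda$, with $C$ depending only on the stated quantities. Rescaling $\epsilon$ gives (5). □

### A.5 Proof of Corollary 3

Here $B_i=5c(i+1)$ and $\Lambda=O(\log^2n)$. In every case,
$$R_{\rm m}(p_{\rm sw},n)\le R_{\rm m}(p_\omega,n)+o(\bar R(n)).\tag{12}$$
In cases 1 and 3 this follows from (4), and in case 2 from (5), since $\epsilon$ is arbitrary. In case 4, split each $A_i$ into its risk part and its memory part, which is $O(2^{\gamma i})$. The remainder in (3) is then
$$O\Big(\sqrt{R_{\rm m}(p_\omega,n)}\,\log n+\sqrt{n^\gamma\log n}+\log^2n\Big).$$

It suffices to consider large $n$ at which $R_{\rm m}(p_{\rm sw},n)>R_{\rm m}(p_\omega,n)$. At such $n$ the same bounds show that $R_{\rm m}(p_{\rm sw},n)$ is finite, and it is at least $\bar R(n)$. The remainder in (12) can therefore be absorbed into the left side. □

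## B Lower Bound Proofs

For a number $\delta\in[0,1]$, we write $H(\delta)$ for the binary entropy.

### B.1 Proof of Theorem 4

The source interleaves many tracks. Each track hides one bit of the parameter until a prescribed time, and the oracle announces that bit just when it is first needed.

*The clock.* Let $\Phi$ be a uniformly distributed 2-adic integer, that is, an infinite string of fair bits on which addition acts with carry. The map $\Phi\mapsto\Phi+1$ is measure preserving and ergodic. Let $Z_t$ be the parity of the 2-adic valuation $v_2(\Phi+t)$. This is a Toeplitz process in the sense of Jacobs and Keane [1969]. For every power of two $d$ it has two properties.

1. $Z^{2d}$ determines $\Phi$ modulo $d$. Indeed, suppose $e=v_2(\phi-\phi')$ satisfies $2^e<d$. Some $t\le2^{e+2}\le2d$ has $v_2(\phi+t)=e+1$. Then $v_2(\phi'+t)=e$, so the two values of $Z_t$ differ.
2. $H(Z^d)\le\log d+1$, since $\Phi$ modulo $d$ determines all but one of $Z_1,\dots,Z_d$.

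*The sources.* A *track* is a triple $\alpha=(i,j,l)$ with $i\ge i_0$, $0\le j<m_i$ and $1\le l\le2i$. It has period $d_\alpha=2^i/m_i$ and lag $s_\alpha=2^i+jd_\alpha$. The lag is a multiple of the period, and $s_\alpha\ge2d_\alpha$. By hypothesis $\sum_\alpha1/d_\alpha\le1$. The converse of Kraft's inequality therefore provides pairwise disjoint residue classes $Q_\alpha$, where $Q_\alpha$ is a class modulo $d_\alpha$. Choose $0<\delta_\alpha<1/2$ with $\sum_\alpha H(\delta_\alpha)\le1$.

Call time $t$ *active for $\alpha$* if $\Phi+t\in Q_\alpha$ and $t>s_\alpha$. For a sequence of bits $\theta=(\theta_\alpha)$, generate $Y_t$ as follows. If $t$ is active for $\alpha$, then
$$Y_t=Y_{t-s_\alpha}\oplus\theta_\alpha\oplus\xi_t,$$
where $\xi_t$ is an independent Bernoulli$(\delta_\alpha)$ bit. Otherwise $Y_t$ is an independent fair bit. The class $\mathcal M^*$ consists of the laws of $X_t=(Z_t,Y_t)$ for all $\theta$.

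*Stationarity and ergodicity.* Given $\Phi$, the $Y_t$ with $\Phi+t\in Q_\alpha$ form stationary two-state Markov chains along progressions of step $s_\alpha$. These chains and the remaining fair bits are independent. Shifting time has the same effect as adding one to $\Phi$, so the source is stationary.

Let $F,F'$ be cylinder events with conditional probabilities $f(\Phi)$ and $f'(\Phi)$, and let $F'_t$ be $F'$ shifted by $t$. Given $\Phi$, the event $F$ involves finitely many of the chains, each irreducible and aperiodic. Hence $P(F\cap F'_t\mid\Phi)-f(\Phi)f'(\Phi+t)\to0$. By bounded convergence and the ergodic theorem for $\Phi$, the Cesàro means of $P(F\cap F'_t)$ converge to $P(F)P(F')$. So the source is ergodic.

*Part (a).* By property 1, $Z^{t-1}$ determines whether $t$ is active, and for which track. Consequently $Z_t$ and $Y_t$ are independent given $X^{t-1}$. The former has the $\theta$-free law $P(z_t\mid z^{t-1})$, and the latter follows the rule above. Thus
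$$H(X_t\mid X^{t-1})=H(Z_t\mid Z^{t-1})+1-\sum_{\alpha:\,s_\alpha<t}\frac{1-H(\delta_\alpha)}{d_\alpha}.$$
Track $\alpha$ contributes to $t\,g_t$ only at $t=s_\alpha$, and then at most $s_\alpha/d_\alpha<2m_i$. There are $2i\,m_i$ tracks with lag in $[2^i,2^{i+1})$. The clock contributes at most $H(Z^{2^{i+1}})\le i+2$. The total is at most $4i\,m_i^2+i+2\le5i\,m_i^2$.

*Strategies and oracles.* At the active times of $\alpha$, the observable bits $W_t=Y_t\oplus Y_{t-s_\alpha}$ are independent noisy copies of $\theta_\alpha$. Let $\mathcal L_t$ be the set of binary strings of length at most $2\log t$.

For a string $k$, the strategy $p_k$ predicts $Z_t$ by its true conditional law, and predicts $Y_t$ uniformly at inactive times. At an active time of $\alpha=(i,j,l)$, it predicts $W_t$ from the earlier copies on that track, by the Bayes rule with a uniform prior on $\theta_\alpha$. There is one exception: at the first active time of the track, if $k$ has an $l$-th bit, it predicts as though $\theta_\alpha=k_l$.

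The first active time of $\alpha$ lies in $(s_\alpha,s_\alpha+d_\alpha]$. This interval depends only on $(i,j)$, and as $j$ varies these intervals partition $(2^i,2^{i+1}]$. Throughout the interval, $\omega$ selects the string $(\theta_{i,j,1},\dots,\theta_{i,j,2i})$, and $\omega'$ selects its first $i$ bits. Up to time $2^{i_0}$ both select the empty string. Both oracles are blind.

*Parts (b) and (c).* The cumulative risk of either oracle is a sum over tracks. On one track, the Bayes rule has total risk at most one bit, of which exactly $1-H(\delta_\alpha)$ is incurred at the first active time. Announcing $\theta_\alpha$ removes this first term and leaves at most $H(\delta_\alpha)$. Hence $R_{\rm m}(p_\omega,n)\le1$.

Let $V(n)$ count the tracks with $s_\alpha<n$, and let $V'(n)$ count those with $s_\alpha+d_\alpha\le n$. Since $\omega'$ announces half the bits for each $(i,j)$,
$$V'(n)/2-1\le R_{\rm m}(p_{\omega'},n)\le V(n)/2+1.$$

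Now draw the $\theta_\alpha$ as independent fair bits. The average cumulative risk of any estimator is then at least $I(\theta;X^n)$. The sample $X^n$ determines the first noisy copy on each of the $V'(n)$ tracks, and these pairs of bits and copies are independent. Hence $I(\theta;X^n)\ge V'(n)-1$. On the other hand, $X^n$ has at most $2^{V(n)}$ possible laws, and their uniform mixture has cumulative risk at most $V(n)$. Thus
$$V'(n)-1\le R_{\rm mm}(n)\le V(n).$$

Part (b) follows from $V'(2^{M+1})=\sum_{i=i_0}^M2i\,m_i$. Part (c) follows because $V(n)-V'(n)\le2\log n$, while $V'(n)$ is at least of order $\log^2n$. □

### B.2 Proof of Theorem 5

Let $\rho=2^{-\delta/(8a)}$ and $\epsilon_l=\rho^{2l}/4$. For $l\ge1$ and $f:\{0,1\}^l\to\{-1,1\}$, define a source by
$$P(X_t=1\mid x^{t-1})=\begin{cases}1/2&t\le2l,\\ 1/2+\epsilon_l\,f\big(x_{t-2l}^{t-l-1}\big)&t>2l.\end{cases}$$
We call $x_{t-2l}^{t-l-1}$ the *context* at time $t$.

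The densities relative to $\nu$ lie in $[1/2,3/2]$. Two histories that share their last $2l$ outcomes give the same prediction. For any other pair, $\Delta_j=1$ for some $j\le2l$, and the log-ratio of the predictions is at most
$$\log\frac{1+\rho^{2l}/2}{1-\rho^{2l}/2}\le2\rho^{2l}.$$
So Condition 2 holds with $K=2$ and $\beta=1$.

Let $\mathcal L_t$ index the constant predictions $1/2$ and $1/2\pm\epsilon_l$ for $l\le t$. Given $n$, consider the subclass with $l=\lceil a\log n\rceil$. Up to time $n$, an oracle with the stated delay sees the context. It can therefore select the true conditional distribution, and has risk zero.

Now draw $f$ uniformly at random. Every outcome has conditional probability at most $3/4$, so the contexts at two given times coincide with probability at most $(3/4)^l$. As $a\ge3$, we have $n(3/4)^l\le1/2$ for large $n$. At each time $2l<t\le n$, the context is therefore new with probability at least $1/2$.

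When the context is new, the likelihood of the past does not involve the value of $f$ there, so this value is still a fair sign under the posterior. Any prediction then has posterior expected divergence at least $1-H(1/2+\epsilon_l)\ge2\epsilon_l^2$. The average cumulative risk of any estimator is thus at least
$$(n-2l)\,\epsilon_l^2\ge\frac{\rho^4}{16}(n-2l)\,n^{-\delta/2},$$
which exceeds $n^{1-\delta}$ for large $n$. □
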